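# ACCELERATED DUAL BUNDLE METHODS AND LOWER BOUNDS FOR MINIMAX FRACTIONAL PROGRAMS WITH QUADRATIC DUAL GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual of a generalized fractional program introduced by Boufi and Roubi, under their hypotheses: denominators in $[\delta,\Delta]$, finite dual values, a minimax equality, and a Slater point. If the dual has quadratic growth with constant $\kappa$, their bundle method is known to converge linearly for proximal parameters $\eta<\delta\kappa/\Delta$, with a guaranteed factor no better than $1-\delta/\Delta$. We propose a method that starts from a bracket of the optimal value and needs only approximate inner minimizations. Under quadratic growth on the initial level set, and for every $\eta>0$, it reaches accuracy $\varepsilon$ in $O\big(\sqrt{1+\eta/\kappa}\,(\log(1/\varepsilon)+\Lambda)\big)$ proximal steps, without knowing $\kappa$. The ratio $\Delta/\delta$ enters only through the additive polylogarithmic term $\Lambda$. For $\eta\ge8\kappa$ and in high dimension, the leading term is optimal, up to a universal constant, among deterministic methods using exact proximal steps with parameter at least $\eta$. In the same model, methods whose level never exceeds the dual value of the proximal center lose a factor of order $\sqrt{\Delta/\delta}$.

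**Key words.** minimax fractional programs, dual method of centers, proximal point algorithm, bundle methods, quadratic growth, lower complexity bounds

**AMS subject classifications.** 90C32, 90C25, 90C60, 49K35, 49M29

## 1. Introduction

We are concerned with the speed of dual proximal methods for the generalized fractional program (GFP)

$$(P)\qquad \bar\lambda=\inf_{x\in X}\Big\{\lambda(x):=\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}\Big\},\qquad X=\{x\in Y\mid h_j(x)\le0,\ j=1,\dots,p\},$$

where $Y\subset\mathbb R^n$, the denominators take their values in $[\delta,\Delta]\subset\,]0,\infty[$, and $p=0$ is allowed.

Primal algorithms for $(P)$ go back to [8], and dual ones to [2, 3]. The dual method of centers is due to Boufi and Roubi [5]. Proximal and bundle versions of dual algorithms were developed in [11, 6, 4, 7]. In [7], a dual function $d$ is maximized over a simplex by means of concave functions $\mathcal G(\cdot,\lambda)$ indexed by a level $\lambda$. Each iteration is an approximate proximal step from the current point $y_k$, with parameter $\eta_k$, at the level $d_k=d(y_k)$. If $\mathcal G(\cdot,\bar\lambda)$ has local quadratic growth with constant $\kappa$, the proof of [7, Theorem 3.10] gives

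$$\limsup_{k\to\infty}\frac{\bar\lambda-d_{k+1}}{\bar\lambda-d_k}\le1-\frac{c\delta}{\Delta}+\frac c\kappa\limsup_{k\to\infty}\eta_k, \tag{1.1}$$

where $c\in\,]0,1[$ measures the quality of the approximations. This yields a linear rate only if $\limsup\eta_k<\delta\kappa/\Delta$. Even then it guarantees only one digit of accuracy per order $\Delta/\delta$ steps.

For a single convex function much more is known. Proximal methods can be accelerated [12, 19], bundle methods have complexity bounds [15, 10], and recent bundle methods attain optimal rates without knowing the growth constant [14, 18]. These results do not apply here, because $d$ need not be concave and growth is assumed only at the unknown level $\bar\lambda$.

An unknown level also appears in level-set methods for constrained convex programs [1, 9, 16, 17]. The closest setting to ours is that of [16], where growth is assumed at the optimal level only. Its bounds contain a factor $\log^3(1/\varepsilon)$ and depend on the slope of the value function. Root-finding bounds independent of this slope are given in [1], and optimal root finding for one ratio with exact subproblems is studied in [23]. Both use convexity or concavity of the value function. In our problem $\mathcal G$ need not be jointly concave in the dual variable and the level.

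Our main result, Theorem 3.11, replaces (1.1) by a nonasymptotic bound. Under the hypotheses of [7], with growth constant $\kappa$ on the initial level set, and for every $\eta>0$, our method needs

$$O\Big(\sqrt{(1+\eta/\kappa)/c}\;\big(\log(1/\varepsilon)+\Lambda\big)\Big) \tag{1.2}$$

proximal steps. The implied constant is universal, and $\Lambda$ is polylogarithmic in the data and independent of $\varepsilon$. The local growth assumption of [7] implies ours, possibly with a smaller constant (Remark 2.6). Without growth, the same method needs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ steps. Like (1.1), these bounds count serious steps. Null steps are bounded separately.

The method chooses the level so that the proximal subproblem has a prescribed negative value, which we call the shift. This keeps the level above $\bar\lambda$, where the growth condition can be used without losing $\Delta/\delta$. The main step of the analysis shows that such levels are found with a bounded number of trials on average.

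We also show that a change of level is necessary. For $\eta\ge8\kappa$, in high dimension, deterministic methods based on exact proximal steps need order $\sqrt{\eta/\kappa}\,\log(1/\varepsilon)$ steps. If their level never exceeds the dual value of the center, they need order $\sqrt{(\Delta/\delta)\eta/\kappa}\,\log(1/\varepsilon)$ steps, however the centers are chosen.

Several tools are borrowed. The inner acceleration follows [21, 12, 19], the null step estimate follows [15, 10], and adjusting a guess of the growth constant by restarts is an idea found in [22]. The lower bound uses the resisting oracle of [20] and a chain with thresholds in the spirit of [24]. See [13] for proximal lower bounds without growth.

Section 2 collects the properties of the dual. The general scheme is analyzed in subsection 3.1 and implemented in subsection 3.2, and its rate is proved in subsection 3.3. Section 4 contains the lower bounds.

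## 2. The dual problem and its parametric functions

Fix a set $S$ with $X\subset S\subset Y$, and let $\Sigma$ be the unit simplex of $\mathbb R^m\times\mathbb R^p$. We write its points as $y=(\alpha,\beta)$ and put $|\alpha|=\sum_i\alpha_i$. With $a(x)=(f(x),h(x))$ and $b(x)=(g(x),0)$, let

$$\mathcal G(y,\lambda)=\inf_{x\in S}\langle y,a(x)-\lambda b(x)\rangle,\qquad d(y)=\inf_{x\in S}\frac{\langle y,a(x)\rangle}{\langle y,b(x)\rangle}\quad(\alpha\ne0).$$

The dual problem of [5, 7] is

$$(D)\qquad \sup\{d(y)\mid y\in\Sigma,\ \alpha\neq0\}.$$

The following hypotheses are those of [7, Theorem 2.9]. They are in force throughout.

*Assumption* 2.1.

1. $0<\delta\le g_i(x)\le\Delta<\infty$ for all $i$ and all $x\in S$.
2. $\bar\lambda>-\infty$, and $\mathcal G(y,\bar\lambda)>-\infty$ for all $y\in\Sigma$.
3. $\sup_{y\in\Sigma}\mathcal G(y,\bar\lambda)=\inf_{x\in S}\sup_{y\in\Sigma}\langle y,a(x)-\bar\lambda b(x)\rangle$.
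4. There is $\hat x\in Y$ with $h(\hat x)<0$.

We quote the next facts from [7, Propositions 2.1, 2.4, and 2.8, Lemma 2.2, and Theorem 2.9].

**PROPOSITION 2.2.**

1. *For every $\lambda$, the function $\mathcal G(\cdot,\lambda)$ is finite on $\Sigma$. As an infimum of linear functions, it is concave and upper semicontinuous.*
2. *For $y\in\Sigma$ and $\lambda\le\lambda'$,*
$$\delta|\alpha|(\lambda'-\lambda)\le\mathcal G(y,\lambda)-\mathcal G(y,\lambda')\le\Delta|\alpha|(\lambda'-\lambda). \tag{2.1}$$
3. *If $\alpha\ne0$, then $d(y)$ is finite and $\mathcal G(y,d(y))=0$.*
4. *The maximum of $\mathcal G(\cdot,\bar\lambda)$ on $\Sigma$ is zero. The set $\bar\Sigma$ of its maximizers is the solution set of $(D)$, and the value of $(D)$ is $\bar\lambda$.*

Our *starting data* are a point $y_0\in\Sigma$ and numbers $\underline\lambda$, $\lambda_0$, and $s_0>0$ such that

$$\underline\lambda\le\bar\lambda\le\lambda_0,\qquad H:=\lambda_0-\underline\lambda>0,\qquad\mathcal G(y_0,\lambda_0)\ge-s_0. \tag{2.2}$$

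For instance, $\lambda_0$ may be the value of a feasible point of $(P)$, and $\underline\lambda$ any lower estimate of $d(y_0)$. For the analysis, put

$$\gamma=-\max_jh_j(\hat x),\qquad A=\max_i\{f_i(\hat x)-\underline\lambda g_i(\hat x)\}\ge0,\qquad\omega=\frac{\gamma}{2(A+\gamma)},$$

with $\gamma=\infty$ and $\omega=1$ if $p=0$. We also put

$$\delta_*=\omega\delta,\qquad\chi=\Delta/\delta_*.$$

**LEMMA 2.3.** *Let $y\in\Sigma$, $\lambda\ge\underline\lambda$, and $0\le s\le\gamma/2$. If $\mathcal G(y,\lambda)\ge-s$, then $|\alpha|\ge\omega$ and*
$$d(y)\ge\lambda-\frac{s}{\delta|\alpha|}\ge\lambda-\frac s{\delta_*}.$$

*Proof.* If $p=0$, then $|\alpha|=1$. Otherwise, taking $x=\hat x$ gives $-\gamma/2\le A|\alpha|-\gamma(1-|\alpha|)$, that is, $|\alpha|\ge\omega$. For the second claim, divide $\langle y,a(x)-\lambda b(x)\rangle\ge-s$ by $\langle y,b(x)\rangle\ge\delta|\alpha|$. □

The next lemma is our substitute for joint concavity. The ratio $\chi$ limits the distance between the two points, but does not appear in the conclusion.

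**LEMMA 2.4.** *Let $u=(\alpha,\beta)$ and $v$ be points of $\Sigma$ with $|\alpha|\ge\omega$ and $\|u-v\|\le1/(\chi\sqrt m)$. Let $\tau\in[0,1]$ and $\lambda^-\le\lambda\le\lambda^+$ satisfy $\lambda-\lambda^-\le\tau(\lambda^+-\lambda)/2$. Then*
$$\mathcal G((1-\tau)v+\tau u,\lambda)\ge(1-\tau)\mathcal G(v,\lambda^-)+\tau\,\mathcal G(u,\lambda^+).$$

*Proof.* Fix $x\in S$ and write $a=a(x)$, $b=b(x)$. Since $\|b\|\le\Delta\sqrt m$, we have $\langle v-u,b\rangle\le\delta_*\le\langle u,b\rangle$. Hence $0\le\langle v,b\rangle\le2\langle u,b\rangle$. Now

$$\begin{aligned}\langle(1-\tau)v+\tau u,a-\lambda b\rangle={}&(1-\tau)\langle v,a-\lambda^-b\rangle+\tau\langle u,a-\lambda^+b\rangle\\&+\big[\tau(\lambda^+-\lambda)\langle u,b\rangle-(1-\tau)(\lambda-\lambda^-)\langle v,b\rangle\big],\end{aligned}$$

and the bracket is nonnegative. It remains to take the infimum over $x$. □

We state the growth condition with a threshold $\sigma$, so that one theorem covers several situations.

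*Assumption* 2.5. We say that *growth holds with* $(\kappa,\sigma)$, where $\kappa>0$ and $\sigma\ge0$, if
$$\kappa\operatorname{dist}(y,\bar\Sigma)^2\le\max\{\sigma,-\mathcal G(y,\bar\lambda)\}\quad\text{for all }y\in\Sigma\text{ with }\mathcal G(y,\bar\lambda)\ge-s_0.$$
The case $\sigma=0$ is called *quadratic growth*.

*Remark* 2.6. Assumption 3.9 of [7] asks that $-\mathcal G(y,\bar\lambda)\ge\kappa_0\operatorname{dist}(y,\bar\Sigma)^2$ when $\operatorname{dist}(y,\bar\Sigma)\le r$. For the other points $y$, concavity on the segment joining $y$ to its projection on $\bar\Sigma$ gives $-\mathcal G(y,\bar\lambda)\ge\kappa_0r\operatorname{dist}(y,\bar\Sigma)$. The diameter of $\Sigma$ is at most $\sqrt2$, so quadratic growth holds with $\kappa=\kappa_0\min\{1,r/\sqrt2\}$. It holds with $\kappa=\kappa_0$ if $s_0\le\kappa_0r^2$.

## 3. Shifted dual proximal bundle method

If $\mathcal G(y,\lambda)\ge-s$ at a level $\lambda\ge\bar\lambda$, then $\mathcal G(y,\bar\lambda)\ge-s$, and the growth condition locates $y$ with no reference to $\Delta$. Our method therefore lowers $\lambda$ and the shift $s$ together, trying to keep $\lambda$ above $\bar\lambda$. In this section $\eta>0$ and $c\in\,]0,1]$ are fixed, and $C$ denotes universal constants.

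### 3.1. General shifted dual algorithm

For $\rho>0$, $z\in\Sigma$, and $\lambda\in\mathbb R$, let

$$\Phi_{z,\lambda}(y)=\mathcal G(y,\lambda)-\rho\|y-z\|^2,\qquad W(z,\lambda)=\max_{y\in\Sigma}\Phi_{z,\lambda}(y).$$

By (2.1), $W(z,\cdot)$ is nonincreasing and $\Delta$-Lipschitz. If $v$ is the maximizer, strong concavity gives

$$\rho\|y-v\|^2\le W(z,\lambda)-\Phi_{z,\lambda}(y)\quad\text{for all }y\in\Sigma. \tag{3.1}$$

**DEFINITION 3.1.** *For $s>0$, an $s$-estimate at $(z,\lambda)$ is a pair $(y,\varphi)\in\Sigma\times\mathbb R$ such that*
$$\min\{W(z,\lambda),s\}-s/8\le\varphi\le\Phi_{z,\lambda}(y).$$

Such a pair always satisfies $\varphi\le W(z,\lambda)$, and

$$\varphi\le0\quad\Longrightarrow\quad W(z,\lambda)\le\varphi+s/8. \tag{3.2}$$

---

**Algorithm 3.1** General shifted algorithm.

0. Take starting data as in (2.2) and set $\rho=\eta/2$.
1. Set $k=0$ and $(y,\lambda,s,w)=(y_0,\lambda_0,s_0,H)$.
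2. Compute an $s$-estimate $(y^+,\varphi)$ at $(y,\lambda)$.
   - If $\varphi>0$, go to step 4.
   - If $-s/2\le\varphi\le0$, replace $(y,s,w)$ by $(y^+,s/2,w/2)$, increase $k$ by 1, set $(y_k,\lambda_k,s_k)=(y,\lambda,s)$, and repeat step 2.
   - If $\varphi<-s/2$, go to step 3.
3. Compute an $s$-estimate $(y',\varphi')$ at $(y,\lambda-w)$.
   - If $\varphi'\ge-s/4$, *reject* the trial: replace $w$ by $w/2$.
   - Otherwise *accept* it: replace $(\lambda,w)$ by $(\lambda-w,2w)$.

   Then go to step 4 if $\lambda<\underline\lambda$, and to step 2 otherwise.
4. Replace $\rho$ by $\rho/4$ and go to step 1.

---

A *run* is the part of the computation performed with one value of $\rho$. *Phase* $k$ of a run is the part in which $y=y_k$ and $s=s_k=2^{-k}s_0$. By induction, whenever step 2 or step 3 begins,

$$\mathcal G(y,\lambda)\ge-s,\qquad\underline\lambda\le\lambda\le\lambda_0,\qquad w\le2H. \tag{3.3}$$

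The last inequality holds because an accepted step that does not end the run is at most $H$.

We call a triple $(y_k,\lambda_k,s_k)$ *$\varepsilon$-optimal* if $s_k\le\gamma/2$ and $\lambda_k-s_k/\delta_*\ge\bar\lambda-\varepsilon$. By Lemma 2.3 this implies

$$\bar\lambda-\varepsilon\le\lambda_k-\frac{s_k}{\delta|\alpha_k|}\le d(y_k)\le\bar\lambda. \tag{3.4}$$

To obtain increasing lower bounds on $\bar\lambda$, one keeps the largest value of $d(y_k)$ found in all runs, over the points with $\alpha_k\neq0$. If $\delta$ is known, one may keep the largest value of $\lambda_k-s_k/(\delta|\alpha_k|)$ instead, and $d$ is never evaluated.

#### 3.1.1. Convergence of Algorithm 3.1

The first lemma shows that any run which lasts long enough is accurate, whatever its value of $\rho$.

**LEMMA 3.2.** *In every run the following hold.*

1. $\|y_k-y_j\|\le5\sqrt{s_j/\rho}$ *for $j\le k$.*
2. *If $y_{k+1}$ is generated and $s_k\le\min\{\gamma/2,\rho\}$, then*
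$$\lambda_{k+1}-s_{k+1}/\delta_*\ge\bar\lambda-4\sqrt{\rho s_k}/\delta_*.$$

*Proof.* Suppose that $y_{k+1}$ is generated, and write $\lambda=\lambda_{k+1}$ and $s=s_k$. By (3.2), $W(y_k,\lambda)\le s/8$ and $W(y_k,\lambda)-\Phi_{y_k,\lambda}(y_{k+1})\le s/8$.

1. Let $v$ maximize $\Phi_{y_k,\lambda}$. From (3.1) and (3.3), $\rho\|y_k-v\|^2\le9s/8$ and $\rho\|y_{k+1}-v\|^2\le s/8$. Thus $\|y_{k+1}-y_k\|\le\sqrt{2s_k/\rho}$. We sum these bounds and use $\sqrt2/(1-2^{-1/2})<5$.

2. Suppose first that $\lambda<\bar\lambda$. Take $y^*\in\bar\Sigma$ and $\tau=\sqrt{s/\rho}\le1$. Lemma 2.3 and (2.1) give $\mathcal G(y^*,\lambda)\ge\delta_*(\bar\lambda-\lambda)$. By concavity,
$$s/8\ge\Phi_{y_k,\lambda}((1-\tau)y_k+\tau y^*)\ge-s+\tau\delta_*(\bar\lambda-\lambda)-2\rho\tau^2.$$
Hence $\delta_*(\bar\lambda-\lambda)\le\frac{25}8\sqrt{\rho s}$. This also holds if $\lambda\ge\bar\lambda$. Adding $s_{k+1}\le\frac12\sqrt{\rho s}$ proves the claim. □

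The second lemma shows that a run with small $\rho$ is not interrupted.

**LEMMA 3.3.** *Suppose that growth holds with $(\kappa,\sigma)$, and consider a run with $\rho\le\kappa/8$. In the phases with $s_k\ge\sigma$, the inequality $\lambda\ge\bar\lambda$ is preserved and step 4 is not reached.*

*Proof.* Initially $\lambda\ge\bar\lambda$. Assume that $\lambda\ge\bar\lambda$ and $s\ge\sigma$. In step 2 we have $\varphi\le\mathcal G(y^+,\lambda)\le\mathcal G(y^+,\bar\lambda)\le0$.

By (3.3), $\mathcal G(y,\bar\lambda)\ge-s$, so $\operatorname{dist}(y,\bar\Sigma)^2\le s/\kappa$. Evaluating $\Phi_{y,\bar\lambda}$ at the projection of $y$ on $\bar\Sigma$ gives $W(y,\bar\lambda)\ge-s/8$. If a trial is accepted, (3.2) gives $W(y,\lambda-w)<-s/8$. Therefore $\lambda-w>\bar\lambda\ge\underline\lambda$. □

#### 3.1.2. Cost of the search for the level

No growth condition is used here. The *ratio* of a trial is $\nu=w/s$. It is doubled by an acceptance, halved by a rejection, and unchanged by step 2. All ratios therefore have the form $2^jH/s_0$ with $j\in\mathbb Z$. Put

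$$\bar\nu=\max\Big\{\frac H{s_0},\frac{4H}\gamma,\frac2{\delta_*}\Big\},\qquad\Lambda_1=\log_2(16\Delta\bar\nu)\ge5.$$

By (3.2), whenever step 3 begins,

$$W(y,\lambda)<-3s/8, \tag{3.5}$$

and at a rejection we also have

$$W(y,\lambda-w)\ge-s/4. \tag{3.6}$$

**LEMMA 3.4.**

1. *The rejected ratios take at most $\Lambda_1$ different values.*
2. *Within a phase, the rejected ratios are nonincreasing, and no value is rejected more than twice.*

*Proof.* 1. From (3.5) and (3.6), $\Delta w>s/8$, so a rejected ratio exceeds $1/(8\Delta)$.

Consider now an acceptance that does not end the run. If $s>\gamma/2$, its ratio is less than $2H/\gamma$, since $w\le H$. If $s\le\gamma/2$, Lemma 2.3 and (2.1) give
$$0>W(y,\lambda-w)\ge\mathcal G(y,\lambda-w)\ge-s+\delta_*w,$$
so its ratio is less than $1/\delta_*$. Hence every trial has $\nu\le\bar\nu$. The interval $]1/(8\Delta),\bar\nu]$ contains at most $\Lambda_1$ numbers of the form $2^jH/s_0$.

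2. Let $w$ be rejected at the level $\lambda$. By (3.5) and (3.6), step 3 can begin again in this phase only at a level greater than $\lambda-w$. Thus the steps accepted between this rejection and any later rejection of the phase have a sum less than $w$. To try a step larger than $w$, the algorithm must first accept $w$. To reject $w$ two more times, it must accept $w/2$ twice. Neither can precede a later rejection of the phase. □

This lemma alone allows $2\Lambda_1$ rejections in every phase. The next one removes the dependence on $\Lambda_1$: once the shift is small, one acceptance limits all later rejections. Let $k_0$ be the least $k\ge0$ such that

$$2^{-k}s_0\le\min\Big\{\frac\gamma2,\frac{\rho}{36m\chi^2}\Big\}. \tag{3.7}$$

**LEMMA 3.5.** *If a ratio $\nu'$ is accepted in a phase $j\ge k_0$, then every ratio rejected later in the same run is at least $2^{-8}\nu'$.*

*Proof.* Let $\lambda^+$ be the level just before the acceptance, and let $w'=\nu's_j$. By (3.3), $\mathcal G(y_j,\lambda^+)\ge-s_j$, so $|\alpha_j|\ge\omega$ by Lemma 2.3.

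Consider a later rejection of a step $w$, at a level $\lambda$, in a phase $k\ge j$. Then $\lambda^+-\lambda\ge w'$. By (3.5), (3.6), and continuity, there is $\lambda^-\in[\lambda-w,\lambda]$ with $W(y_k,\lambda^-)=-s_k/4$. Let $v$ maximize $\Phi_{y_k,\lambda^-}$. Since $\mathcal G(y_k,\lambda^-)\ge-s_k$, (3.1) gives $\rho\|v-y_k\|^2\le s_k$. With Lemma 3.2 and (3.7) we obtain
$$\|v-y_j\|\le6\sqrt{s_j/\rho}\le1/(\chi\sqrt m).$$

Put $\tau=s_k/(208s_j)$, and suppose that $w\le\tau w'/2$. Then Lemma 2.4 applies with $u=y_j$. Together with the convexity of $\|\cdot-y_k\|^2$, it yields

$$\begin{aligned}W(y_k,\lambda)&\ge\Phi_{y_k,\lambda}((1-\tau)v+\tau y_j)\\&\ge(1-\tau)W(y_k,\lambda^-)+\tau\big[\mathcal G(y_j,\lambda^+)-\rho\|y_j-y_k\|^2\big]\\&\ge-s_k/4-26\tau s_j=-3s_k/8.\end{aligned}$$

This contradicts (3.5). Hence $w/s_k>\nu'/416$. The quotient of two ratios is a power of 2, so $w/s_k\ge2^{-8}\nu'$. □

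**PROPOSITION 3.6.** *For $K\ge1$, the phases $0,\dots,K-1$ of a run compute at most $85K+8\Lambda_1(k_0+1)$ estimates.*

*Proof.* We first bound the number $R$ of rejections. By Lemma 3.4, the phases $k<k_0$ contain at most $2\Lambda_1k_0$ of them.

Consider a phase whose first rejection is preceded by an acceptance made in a phase of index at least $k_0$. Let $\nu'$ be the last ratio accepted before that rejection. The first rejected ratio is at most $2\nu'$. By Lemmas 3.4 and 3.5, all rejected ratios of the phase lie in $[2^{-8}\nu',2\nu']$. So the phase has at most 20 rejections.

Among the remaining phases $k\ge k_0$ that contain a rejection, only the last can contain an acceptance, and no acceptance occurs between them. Taken together, their rejected ratios are therefore nonincreasing, with no value occurring more than twice. They contribute at most $2\Lambda_1$ rejections. Thus
$$R\le20K+2\Lambda_1(k_0+1).$$

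By (3.3), every trial in these $K$ phases has $\nu\le2^KH/s_0$. Hence there are at most $R+K+1$ acceptances. Each trial accounts for two estimates, one in step 2 and one in step 3. Every other execution of step 2 ends a phase. The total is at most $K+2(2R+K+1)\le85K+8\Lambda_1(k_0+1)$. □

### 3.2. Construction of the estimates

We now compute estimates using only subproblems with the prescribed parameter $\eta$. Fix $z$, $\lambda$, and $\rho\le\eta/2$. Put $\eta'=\eta-\rho$, and abbreviate $\Phi=\Phi_{z,\lambda}$ and $W=W(z,\lambda)$.

**DEFINITION 3.7.** *Let $\hat y\in\Sigma$, $e>0$, and $\tilde y=(\rho z+\eta'\hat y)/\eta\in\Sigma$. A proximal step at $\hat y$ with tolerance $e$ produces a concave function $\psi\ge\mathcal G(\cdot,\lambda)$ on $\Sigma$, the point*
$$y=\operatorname*{argmax}_{u\in\Sigma}\{\psi(u)-\eta\|u-\tilde y\|^2\}, \tag{3.8}$$
*and a number $\underline G\le\mathcal G(y,\lambda)$ such that*
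$$\psi(y)-\underline G\le2(1-c)\eta'\|y-\hat y\|^2+e. \tag{3.9}$$

Problem (3.8) is the subproblem of [7]. Condition (3.9) is the strong $c$-approximation test of [7, Definition 3.11], applied to $\Phi$ and relaxed by $e$. The exact choice $\psi=\mathcal G(\cdot,\lambda)$, $\underline G=\mathcal G(y,\lambda)$ is admissible for every $c$.

---

**Algorithm 3.2** Construction of an $s$-estimate at $(z,\lambda)$.

0. Set $N=\lceil8\sqrt{\eta/(c\rho)}\,\rceil$, $e=s/(16N)$, and $y^0=v^0=z$.
1. For $t=1,\dots,N$, put $\theta_t=2/(t+1)$ and $\hat y^t=(1-\theta_t)y^{t-1}+\theta_tv^{t-1}$. Make a proximal step at $\hat y^t$ with tolerance $e$, obtaining $y^t$ and $\underline G_t$. Set $\varphi_t=\underline G_t-\rho\|y^t-z\|^2$, and let $v^t$ be the projection on $\Sigma$ of $v^{t-1}+(2c/\theta_t)(y^t-\hat y^t)$.
2. Return $(y^N,\varphi_N)$.

---

**PROPOSITION 3.8.** *If $\mathcal G(z,\lambda)\ge-s$, then Algorithm 3.2 returns an $s$-estimate at $(z,\lambda)$.*

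*Proof.* Clearly $\varphi_t\le\Phi(y^t)$. Put $D_t=y^t-\hat y^t$. By the choice of $\tilde y$, the point $y^t$ maximizes $\psi-\rho\|\cdot-z\|^2-\eta'\|\cdot-\hat y^t\|^2$ on $\Sigma$. The optimality condition and (3.9) give, for all $u\in\Sigma$,

$$\begin{aligned}\Phi(u)&\le\psi(y^t)-\rho\|y^t-z\|^2+2\eta'\langle D_t,u-y^t\rangle\\&\le\varphi_t+e+2\eta'\langle D_t,u-\hat y^t\rangle-2c\eta'\|D_t\|^2.\end{aligned} \tag{3.10}$$

Let $v$ maximize $\Phi$, and put $r_t=\|v^t-v\|^2$. Since the projection is nonexpansive,
$$2\eta'\theta_t\langle D_t,v-v^{t-1}\rangle-2c\eta'\|D_t\|^2\le\frac{\eta'\theta_t^2}{2c}(r_{t-1}-r_t).$$

Take $u=(1-\theta_t)y^{t-1}+\theta_tv$ in (3.10), so that $u-\hat y^t=\theta_t(v-v^{t-1})$. With $\varphi_0=\Phi(z)$ and $E_t=W-\varphi_t\ge0$, the concavity of $\Phi$ yields
$$E_t\le(1-\theta_t)E_{t-1}+e+\frac{\eta'\theta_t^2}{2c}(r_{t-1}-r_t).$$

We multiply by $(t+1)^2$ and sum, using $(t+1)^2(1-\theta_t)\le t^2$ and $\theta_1=1$. Since $r_0\le(W+s)/\rho$ by (3.1), we get
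$$E_N\le Ne+\frac{2\eta r_0}{c(N+1)^2}\le\frac s{16}+\frac{W+s}{32}.$$
Therefore $\varphi_N\ge\frac{31}{32}W-\frac3{32}s\ge\min\{W,s\}-s/8$. □

By (3.3) and (2.1), the hypothesis of Proposition 3.8 holds at every call made by Algorithm 3.1.

A proximal step can be carried out by the usual bundle iteration. Set $u^0=\tilde y$. Given $u^\ell$, find $x_\ell\in S$ such that the *cut* $\xi_\ell=a(x_\ell)-\lambda b(x_\ell)$ satisfies
$$\langle\xi_\ell,u^\ell\rangle\le\mathcal G(u^\ell,\lambda)+e/2.$$
For $\ell\ge1$, the point $u^\ell$ solves the quadratic program (3.8) with $\psi^\ell=\min_{j<\ell}\langle\xi_j,\cdot\rangle$. We stop when (3.9) holds with $\psi=\psi^\ell$, $y=u^\ell$, and $\underline G=\langle\xi_\ell,u^\ell\rangle-e/2$. No exact value of $\mathcal G$ is used.

**PROPOSITION 3.9.**

1. *The bundle iteration stops after finitely many cuts.*
2. *If $\|\xi_\ell\|\le M$ for all $\ell$, it uses at most $14+256M^2/(\eta e)$ cuts.*

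*Proof.* If the test fails at $\ell$, then $t_\ell:=\psi^\ell(u^\ell)-\langle\xi_\ell,u^\ell\rangle>e/2$.

1. Suppose that it always fails. Since $\mathcal G(\cdot,\lambda)$ is finite at the vertices of $\Sigma$, all components of all cuts are bounded below by some $-B$. The numbers $r_\ell=\langle\xi_\ell,u^\ell\rangle$ are then bounded, because $-B\le r_\ell\le\langle\xi_0,u^\ell\rangle$. Pass to a subsequence along which $u^\ell\to u$ and $r_\ell\to r$.

For $\ell'>\ell$ we have $\langle\xi_\ell,u^{\ell'}\rangle>r_{\ell'}+e/2$, whence $\langle\xi_\ell,u\rangle\ge r+e/2$. Given $\tau\in\,]0,1[$, the vector $u^\ell-(1-\tau)u$ is eventually nonnegative, and its components sum to $\tau$. Thus $r_\ell\ge(1-\tau)(r+e/2)-\tau B$. Letting $\ell\to\infty$ and then $\tau\to0$ gives a contradiction.

2. Let $q_\ell$ be the value of the $\ell$th quadratic program, and $q_*$ the value of (3.8) for $\psi=\mathcal G(\cdot,\lambda)$. The numbers $E_\ell=q_\ell-q_*+e\ge e$ are nonincreasing, and $E_1\le3e/2+M^2/(4\eta)$.

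At a failure, $q_*\ge q_\ell-t_\ell-e/2$, so $E_\ell\le4t_\ell$. Put $\varrho=\|u^{\ell+1}-u^\ell\|$. Strong concavity and the $2M$-Lipschitz continuity of $\psi^\ell-\langle\xi_\ell,\cdot\rangle$ give
$$E_\ell-E_{\ell+1}\ge\eta\varrho^2+(t_\ell-2M\varrho)_+\ge\min\Big\{\frac{t_\ell}2,\frac{\eta t_\ell^2}{16M^2}\Big\}\ge\min\Big\{\frac{E_\ell}8,\frac{\eta E_\ell^2}{256M^2}\Big\}.$$
Each failure therefore increases $1/E_\ell$ by at least $1/(12e+256M^2/\eta)$. Since $1/E_\ell\le1/e$, there are at most $12+256M^2/(\eta e)$ failures. □

*Remark* 3.10. Suppose that $\mathcal G(\cdot,\lambda)$ has an $L$-Lipschitz gradient on $\Sigma$ for all $\lambda\in[\underline\lambda-2H,\lambda_0]$. With $\eta=L$ and $c=1/2$, its linearization at $\hat y$ satisfies (3.9). A proximal step then costs one gradient and one function value.

### 3.3. Rate of convergence

The complete method is Algorithm 3.1 with its estimates computed by Algorithm 3.2. Its iterations use none of $\kappa$, $\delta$, $\Delta$, $\gamma$, or $\varepsilon$.

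**THEOREM 3.11.** *Let Assumption 2.1 and (2.2) hold, and let $\eta>0$ and $c\in\,]0,1]$ be arbitrary. Let $\varepsilon>0$ satisfy $\sigma:=\delta_*\varepsilon\le\min\{s_0,\gamma/2\}$. Suppose that growth holds with $(\kappa,\sigma)$, as it does under quadratic growth with constant $\kappa$. Then the method generates an $\varepsilon$-optimal triple, and hence a point satisfying (3.4), within*

$$C\sqrt{\frac{1+\eta/\kappa}{c}}\,\Big(\log_2\frac{s_0}{\delta_*\varepsilon}+\Lambda_1\Lambda_2\Big)$$

*proximal steps. Here $C$ is a universal constant and*

$$\Lambda_1=\log_2\max\Big\{\frac{16\Delta H}{s_0},\frac{64\Delta H}\gamma,32\chi\Big\},\qquad\Lambda_2=\log_2\Big(2+m\chi+\frac{s_0}\gamma+\frac{s_0}\kappa+\frac{s_0}\eta+\frac\eta{s_0}\Big).$$

*Proof.* Run $i$ uses $\rho_i=4^{-i}\eta/2$. Let $i^*$ be the first index with $\rho_i\le\kappa/8$. For $i\le i^*$ we have $\rho_i\ge\min\{\eta/2,\kappa/32\}$. By (3.7), the index $k_0$ of such a run satisfies $k_0+1\le C\Lambda_2$.

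For such a run, let $K-1$ be the least $k\ge k_0$ with $2^{-k}s_0\le\sigma^2/(16\eta)$. Since $\eta s_0/\sigma^2=(\eta/s_0)(s_0/\sigma)^2$, we have
$$K\le2\log_2(s_0/\sigma)+C\Lambda_2.$$
If the run generates $y_K$, the corresponding triple is $\varepsilon$-optimal by point 2 of Lemma 3.2. So, within $K$ phases, each run $i\le i^*$ either succeeds or ends.

Run $i^*$, if it is reached, succeeds within $K$ phases. Indeed, $2^{1-K}s_0\le\min\{\rho,\sigma^2/(16\rho)\}\le\sigma$, so the first $k$ with $2^{-k}s_0\le\sigma$ is less than $K$. By Lemma 3.3 the run reaches phase $k$ with $\lambda_k\ge\bar\lambda$, and this triple is $\varepsilon$-optimal.

By Proposition 3.6, each run computes at most $C(\log_2(s_0/\sigma)+\Lambda_1\Lambda_2)$ estimates before it succeeds or ends. An estimate in run $i$ costs at most $9\sqrt{\eta/(c\rho_i)}$ proximal steps. These bounds double from one run to the next, so their sum over $i\le i^*$ is at most
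$$18\sqrt{\eta/(c\rho_{i^*})}\le C\sqrt{(1+\eta/\kappa)/c}.\qquad\square$$

**COROLLARY 3.12.** *Fix a problem satisfying Assumption 2.1, the starting data, $\eta$, and $c$. As $\varepsilon\to0$, the method needs $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ proximal steps. If $-\mathcal G(\cdot,\bar\lambda)\ge\kappa_q\operatorname{dist}(\cdot,\bar\Sigma)^q$ on $\Sigma$ for some $q>2$ and $\kappa_q>0$, it needs $O(\varepsilon^{1/q-1/2}\log(1/\varepsilon))$ steps.*

*Proof.* Growth always holds with $(\sigma/2,\sigma)$. In the second case it holds with $(\kappa_q^{2/q}\sigma^{1-2/q},\sigma)$. In both cases $\Lambda_2=O(\log(1/\varepsilon))$, and Theorem 3.11 applies. □

**COROLLARY 3.13.** *Let Assumption 2.1 and (2.2) hold, with quadratic growth of constant $\kappa$.*

1. *There is a last run. In it, $\{y_k\}$ converges to some $\bar y\in\bar\Sigma$, with $\|y_k-\bar y\|\le5\sqrt{s_k/\rho}$. For $s_k\le\gamma/2$,*
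$$\bar\lambda-s_k/\delta_*\le d(y_k)\le\bar\lambda\le\lambda_k\le\bar\lambda+s_k/\delta_*.$$
2. *Suppose that the proximal steps are made by the bundle iteration, with all cuts bounded in norm by $M$. Then the total number $n(\varepsilon)$ of cuts computed before the first $\varepsilon$-optimal triple satisfies*
$$\limsup_{\varepsilon\to0}\varepsilon\,n(\varepsilon)\le\frac{CM^2}{c\,\delta_*\min\{\eta,\kappa\}}.$$

*Proof.* 1. By Lemma 3.3 with $\sigma=0$, there is a last run, and it has $\rho\ge\min\{\eta/2,\kappa/32\}$. It has infinitely many phases by Proposition 3.6. The sequence $\{\lambda_k\}$ is nonincreasing, so point 2 of Lemma 3.2 gives $\lambda_k\ge\bar\lambda$. The displayed inequalities now follow from Lemma 2.3. Point 1 of Lemma 3.2 gives the convergence of $\{y_k\}$ and its rate. Since $\mathcal G(y_k,\bar\lambda)\ge-s_k$, upper semicontinuity shows that $\bar y\in\bar\Sigma$.

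2. If the phases $k\ge k_0$ of the last run contain no acceptance, they contain finitely many trials, by Lemma 3.4. Otherwise, let $\nu^*$ be the largest ratio accepted in them. After that acceptance, the ratio stays in $[2^{-9}\nu^*,2\nu^*]$ by Lemma 3.5. Each later phase then has at most 20 rejections and 30 acceptances. In both cases, all but finitely many phases compute at most 101 estimates.

By Proposition 3.9, an estimate in phase $k$ uses at most $14N+CM^2/(c\rho s_k)$ cuts. We sum over the phases with $s_k>\delta_*\varepsilon$. The earlier runs and the exceptional phases contribute a constant. □

## 4. Lower bounds

All the examples of this section have $p=0$, $\delta=1$, and $\Delta=\chi$. Their feasible sets are convex, and their numerators and denominators are affine. We denote the barycenter of $\Sigma$ by $y^\circ$.

**LEMMA 4.1.** *Let $D:\mathbb R^m\to\mathbb R$ be concave and $\chi\ge1$. Put*
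$$S_0=\{x\in\mathbb R^m\mid\langle y,x\rangle\ge D(y)\ \text{for all }y\in\Sigma\},\qquad X=S=Y=\{(tx,t)\mid x\in S_0,\ 1\le t\le\chi\}.$$
*Let $f_i$ be the $i$th coordinate, and let every $g_i$ be the last coordinate.*

1. *Assumption 2.1 holds, $d=D$ on $\Sigma$, and $\mathcal G(y,\lambda)=\min\{D(y)-\lambda,\ \chi(D(y)-\lambda)\}$.*
2. *If $z\in\Sigma$, and $\chi=1$ or $\lambda\le D(z)$, then $\mathcal G(\cdot,\lambda)-\eta\|\cdot-z\|^2$ and $D-\eta\|\cdot-z\|^2$ have the same maximizer on $\Sigma$, for every $\eta>0$.*

*Proof.* 1. On $\Sigma$ every affine function coincides with a linear one. A supergradient of $D$ at $y\in\Sigma$ therefore shows that $\min_{x\in S_0}\langle y,x\rangle=D(y)$. The formulas for $d$ and $\mathcal G$ follow. On $S_0$ we have $\max_ix_i\ge\max_\Sigma D$, with equality for the vector whose components all equal $\max_\Sigma D$. Thus $\bar\lambda=\max_\Sigma D$, and both sides of the minimax equality vanish.

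2. The case $\chi=1$ is clear. Otherwise, the maximizer $y$ of the second function satisfies $D(y)\ge D(z)\ge\lambda$. Hence the inequality $\mathcal G(\cdot,\lambda)\le D-\lambda$ is an equality at $y$. □

### 4.1. The unshifted algorithm

Algorithm 3.1 of [7], with $\eta_k=\eta$ and $c\in\,]0,1[$, sets $d_k=d(y_k)$ and takes for $y_{k+1}$ the maximizer of $\psi-\eta\|\cdot-y_k\|^2$ on $\Sigma$. Here $\psi\ge\mathcal G(\cdot,d_k)$ is concave and satisfies $\psi(y_{k+1})\le\mathcal G(y_{k+1},d_k)/c$. The sequence $\{d_k\}$ is well defined and nondecreasing [7, Proposition 3.3 and Lemma 3.4]. We first remove the restriction on $\eta$ in its linear rate.

**PROPOSITION 4.2.** *Let $\eta,\kappa>0$.*

1. *If Assumption 2.1 holds and $-\mathcal G(\cdot,\bar\lambda)\ge\kappa\operatorname{dist}(\cdot,\bar\Sigma)^2$ on $\Sigma$, then*
$$\bar\lambda-d_k\le\Big(1+\frac{c\eta}\kappa\Big)\Big(1-\frac{c}{\chi(1+c\eta/\kappa)}\Big)^k(\bar\lambda-d_0).$$
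2. *For every $\chi\ge1$ there are such a problem, with $m=2$, and a nonoptimal $y_0$ for which the exact iterates satisfy*
$$\bar\lambda-d_{k+1}\ge\Big(1-\frac4{\chi(1+\eta/\kappa)}\Big)(\bar\lambda-d_k)\quad\text{for all }k.$$

*Proof.* 1. Put $\theta_k=\bar\lambda-d_k$, and let $u$ be the projection of $y_k$ on $\bar\Sigma$. Lemma 2.3, (2.1), and the optimality of $y_{k+1}$ give, as in [7, Lemma 3.5],
$$\delta_*\theta_k\le\mathcal G(u,d_k)\le\psi(y_{k+1})+\eta\|u-y_k\|^2-\eta\|u-y_{k+1}\|^2.$$
Moreover, $\psi(y_{k+1})\le\Delta(\theta_k-\theta_{k+1})/c$. Hence $P_k=\eta\operatorname{dist}(y_k,\bar\Sigma)^2+\Delta\theta_k/c$ satisfies $P_{k+1}\le P_k-\delta_*\theta_k$.

Since $\kappa\operatorname{dist}(y_k,\bar\Sigma)^2\le-\mathcal G(y_k,\bar\lambda)\le\Delta\theta_k$, we also have $\Delta\theta_k/c\le P_k\le(1+c\eta/\kappa)\Delta\theta_k/c$. The claim follows.

2. If $\eta\ge\kappa$, apply Lemma 4.1 to $D=-(\kappa/\chi)\|\cdot-y^\circ\|^2$. Then $y_{k+1}-y^\circ=(y_k-y^\circ)/(1+\kappa/(\chi\eta))$, and so $\theta_{k+1}\ge(1-2\kappa/(\chi\eta))\theta_k$.

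If $\eta<\kappa$, take $Y=[0,1]$, $f_1(x)=-f_2(x)=\kappa(1-x-\chi x)/2$, and $g_1(x)=g_2(x)=1+(\chi-1)x$. For $y=(\frac12+t,\frac12-t)$ we find
$$\mathcal G(y,\lambda)=\min\{\kappa t-\lambda,\,-\chi(\kappa t+\lambda)\},\qquad d(y)=-\kappa|t|.$$
Assumption 2.1 holds with $\bar\lambda=0$, and $-\mathcal G(y,0)\ge\kappa|t|\ge\kappa\|y-y^\circ\|^2$. Start with $t_0>0$. If $t_k\geq0$, then $\mathcal G(y,d_k)=\kappa\min\{t+t_k,\chi(t_k-t)\}$, and the proximal objective is increasing for $t\le t_k(\chi-1)/(\chi+1)$. Thus $t_{k+1}\ge(1-2/(\chi+1))t_k$.

In both cases the factor is at least $1-4/(\chi(1+\eta/\kappa))$. □

For $p=0$, fixed $c$, and $(\Delta/\delta)(1+\eta/\kappa)\ge8$, the worst case of the unshifted algorithm is therefore of order $(\Delta/\delta)(1+\eta/\kappa)\log(1/\varepsilon)$ steps as $\varepsilon\to0$.

### 4.2. General deterministic methods

A *query* is a triple $(z,\lambda,\tilde\eta)\in\Sigma\times\mathbb R\times[\eta,\infty]$. Its answer is the maximizer $v$ of $\mathcal G(\cdot,\lambda)-\tilde\eta\|\cdot-z\|^2$ on $\Sigma$, with $v=z$ if $\tilde\eta=\infty$, together with the germ of $d$ at $v$. For the problems of Lemma 4.1 with $\chi$ known, this germ determines $\mathcal G(v,\cdot)$ and all exact cuts at $v$. A *method* chooses each query, and finally an output in $\Sigma$, as a deterministic function of the previous answers. It is *unshifted* if all its queries with $\tilde\eta<\infty$ satisfy $\lambda\le d(z)$.

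**THEOREM 4.3.** *Let $\chi\ge1$ and $\eta,\kappa>0$ satisfy $\chi\eta\ge8\kappa$. Let $T\ge1$, and put*
$$m=2T+3,\qquad q=1-\sqrt{2\kappa/(\chi\eta)},\qquad H=2\kappa q^2/(\chi m^2).$$
*Consider a method making $T$ queries, and assume that it is unshifted if $\chi>1$. There is a problem as in Lemma 4.1 such that*

1. *$-\mathcal G(\cdot,\bar\lambda)\ge\kappa\operatorname{dist}(\cdot,\bar\Sigma)^2$ on $\Sigma$, and (2.2) holds with $y_0=y^\circ$, $\lambda_0=0$, $\underline\lambda=-H$, and $s_0=\chi H$;*
2. *the output $y$ of the method satisfies $\bar\lambda-d(y)\ge\frac12(1-q)q^{2T}H$.*

*Proof.* Put $\kappa'=\kappa/\chi$, $R=\sqrt{1-q}/m$, and $\pi_i=2\kappa'Rq^i/(1-q)$. Let $u_1,\dots,u_{T+1}$ be orthonormal vectors, to be chosen later, in the space $V$ of vectors whose components sum to zero. Set $\zeta_0\equiv R$ and $\zeta_i(y)=\langle u_i,y-y^\circ\rangle$, and define

$$F_t(y)=\kappa'\|y-y^\circ\|^2+\sum_{i=1}^t\pi_i\big(\zeta_{i-1}(y)-\zeta_i(y)-Rq^{i-1}(1-q)\big)_+.$$

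We apply Lemma 4.1 to $D=-F_{T+1}$.

1. Let $y^*=y^\circ+R\sum_{i=1}^{T+1}q^iu_i$. Then $\|y^*-y^\circ\|^2\le R^2/(1-q)=1/m^2$, so $y^*\in\Sigma$. The arguments of all the positive parts vanish at $y^*$. The numbers $\mu_i=2\kappa'R\sum_{j=i}^{T+1}q^j$ lie in $[0,\pi_i]$ and satisfy $2\kappa'Rq^i-\mu_i+\mu_{i+1}=0$, with $\mu_{T+2}=0$. Thus $0\in\partial F_{T+1}(y^*)$, and

$$\bar\lambda-d(y)\ge\kappa'\|y-y^*\|^2\quad\text{for all }y\in\Sigma. \tag{4.1}$$

Since $\mathcal G(\cdot,\bar\lambda)=\chi(d-\bar\lambda)$, the growth inequality follows. Finally, $D\le0$ and $D(y^\circ)=-\pi_1Rq=-H$, which gives (2.2).

2. Suppose that $u_1,\dots,u_{t-1}$ and the answers $v_1,\dots,v_{t-1}$ have been defined, and let $(z,\lambda,\tilde\eta)$ be the next query. Let $v_t'$ minimize $F_{t-1}+\tilde\eta\|\cdot-z\|^2$ on $\Sigma$. Choose a unit vector $u_t\in V$ orthogonal to $v_t'-y^\circ$ and to all $u_j$ and $v_j-y^\circ$ with $j<t$. Answer with the minimizer $v_t$ of $F_t+\tilde\eta\|\cdot-z\|^2$ on $\Sigma$ and the germ of $-F_t$ there. If $\tilde\eta=\infty$, take $v_t=v_t'=z$.

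After $T$ queries, choose a unit vector $u_{T+1}\in V$ orthogonal to all the previous $u_j$ and $v_j-y^\circ$, and to $y-y^\circ$, where $y$ is the output. These choices are possible because $\dim V=2T+2$.

We check that the answers are correct for $D$. The function $F_t-F_{t-1}$ is $\sqrt2\pi_t$-Lipschitz. Adding the strong convexity inequalities for $v_t$ and $v_t'$ gives $2\eta\|v_t-v_t'\|\le\sqrt2\pi_t$. Since $(1-q)^2=2\kappa'/\eta$,
$$\zeta_t(v_t)\le\|v_t-v_t'\|\le Rq^t(1-q)/\sqrt2<Rq^t(1-q).$$
Moreover, $\zeta_i(v_t)=0$ for $i>t$. All positive parts of index $i>t$ therefore have negative arguments at $v_t$, and $F_{T+1}=F_t$ near $v_t$.

By convexity, $v_t$ also minimizes $F_{T+1}+\tilde\eta\|\cdot-z\|^2$ on $\Sigma$. Point 2 of Lemma 4.1 and induction on $t$ show that the method, applied to this problem, makes the queries above and receives the answers above. Its output satisfies $\zeta_{T+1}(y)=0$. Hence (4.1) gives
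$$\bar\lambda-d(y)\ge\kappa'R^2q^{2T+2}=\tfrac12(1-q)q^{2T}H.\qquad\square$$

Since $q\ge1/2$, we have $\ln(1/q)\le2(1-q)$. A guarantee $\bar\lambda-d(y)\le\varepsilon H$, valid in all dimensions, thus requires

$$T\ge\sqrt{\frac{\chi\eta}{32\kappa}}\,\ln\frac{1-q}{2\varepsilon}.$$

This holds with $\chi=1$ for all methods, and with $\chi=\Delta/\delta$ for unshifted methods.

For comparison, fix $\chi$, $\eta$, and $\kappa$. On the problems of Theorem 4.3 we have $\Lambda_1\Lambda_2=O(\log T)$ as $T\to\infty$. By Theorem 3.11, our method with exact steps and $c=1$ reaches after $T$ queries the relative error
$$\exp\Big(-\frac{T}{C\sqrt{1+\eta/\kappa}}+O(\log T)\Big).$$
For $\eta\ge8\kappa$ this exponent is optimal up to a universal factor, and every unshifted method loses a factor of order $\sqrt{\Delta/\delta}$ in it.

## 5. Conclusions

Under the hypotheses of [7] and quadratic growth on the initial level set, the dual of a GFP can be solved at a linear rate whose exponent is independent of the denominators. This holds for every proximal parameter and does not require the growth constant. For $p=0$, $\eta\ge8\kappa$, and exact proximal steps, the worst-case number of steps per digit is of order $(\Delta/\delta)\eta/\kappa$ for the algorithm of [7]. In high dimension it is at least of order $\sqrt{(\Delta/\delta)\eta/\kappa}$ for every deterministic unshifted method. For the shifted method it is of order $\sqrt{\eta/\kappa}$, which no deterministic method in the model of subsection 4.2 can improve.

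We do not claim optimality for $\eta<8\kappa$, for the additive term $\Lambda_1\Lambda_2$, or for the number of cuts. Also, the method certifies lower bounds on $\bar\lambda$ only. Its levels are upper bounds in the last run, but it does not detect that a run is the last one.
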